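# Imitation dynamics in stable games on community networks: a regularity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, continuous-time imitation dynamics for stable (contractive) population games on undirected connected community networks. A network is called regular if individuals of all communities meet others at the same total rate. On a regular network, we prove that the replicator mechanism converges to the Nash equilibrium of every strictly stable game from every fully supported state. On every irregular network, however slight the irregularity, global convergence fails. It fails for the replicator mechanism and for every other mechanism that is a smooth positive function of the two rewards and favors the larger one to first order. First, the equilibrium of an explicit five-action zero-sum game is unstable, at least for small stakes. Second, some strictly stable matrix game with seven actions has an attracting periodic orbit. Third, strictly stable matrix games with more actions reproduce any inward-pointing vector field on a ball, to any accuracy, on a trapping region. In particular, they can be chaotic. The strictly stable games depend on the network and on the mechanism, and their oscillations take place near a locally stable equilibrium.

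## I. Introduction

Two classes of population games account for most global convergence results in evolutionary game theory: potential games and stable games [1], [2]. The latter include zero-sum games and matrix games with an interior evolutionarily stable state (ESS). In a fully mixed population playing a strictly stable game, the replicator equation reaches the unique Nash equilibrium from every fully supported state [1], [3].

Como, Fagnani, and Zino [4] introduced a model in which rewards depend on the state of the whole population, while a network of communities determines who imitates whom. They showed that convergence in potential games survives on every undirected connected network. Govaert, Zino, and Tegling [5] considered the replicator mechanism on such networks, allowing also for migration. They proved that the interior ESS of a two-action matrix game attracts all interior trajectories. They left the case of more actions open, and pointed to strictly stable games as a way forward.

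In this paper, we ask which undirected community networks preserve convergence in strictly stable games. The answer is: exactly the regular ones. In particular, the global convergence result of [5] does not extend to arbitrarily many actions, even without migration.

Related work might suggest a different answer. In several rock–paper–scissors models, heterogeneous degrees or adaptation rates damp oscillations [6]–[8]. Chaos is known for network replicator equations in which each node has its own rewards [9]. The replicator equation can approximate arbitrary dynamics when the reward matrix is unrestricted [10], in the spirit of Smale's construction [11]. Here, instead, all communities see the same rewards and the reward matrix is negative definite, so that the fully mixed replicator equation is globally convergent.

A converse result for stable games was recently obtained in [12] for higher-order replicator dynamics: a nonpassive payoff filter makes the equilibrium of some strictly stable game linearly unstable. The obstruction found here cannot be seen by linearization. It comes from a 1:2 resonance between two oscillation modes of the game, which an irregular network turns into a source of growth. The role of regularity is reminiscent of the isothermal theorem for fixation probabilities on graphs [13].

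Our contributions are the following: (i) global convergence of the replicator mechanism in strictly stable games on regular networks (Theorem 1); and, on every irregular network and for all mechanisms satisfying Assumption 1 below, (ii) instability of a five-action zero-sum game (Theorem 2), (iii) an attracting periodic orbit in a strictly stable seven-action matrix game (Theorem 3), and (iv) the approximation of arbitrary dynamics by strictly stable matrix games (Theorem 4).

Section II describes the model. Sections III and IV treat regular and irregular networks, respectively. Section V discusses limitations and open problems. The Appendix contains the more technical proofs.

We write $\mathbf 1$ for the all-one vector, $\mathrm i$ for the imaginary unit, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. A matrix is Hurwitz if all its eigenvalues have negative real part. A complex matrix $B$ is *dissipative* if $\operatorname{Re}(\bar\xi^\top B\xi)<0$ for all $\xi\neq0$.

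## II. Description of the model

### A. Games, networks, and mechanisms

**Population game.** Let $\mathcal A$ be a finite set of actions, $\mathcal Y$ the simplex of population states, and $r:\mathcal Y\to\mathbb R^{\mathcal A}$ a Lipschitz reward function. The game is *stable* if
$$(y-y')^\top(r(y)-r(y'))\le0\qquad\forall\,y,y'\in\mathcal Y,$$
and *strictly stable* if equality holds only for $y=y'$. Every Nash equilibrium $y^*$ of a stable game satisfies
$$(y^*-y)^\top r(y)\ge0\qquad\forall\,y\in\mathcal Y.\tag{1}$$
In a strictly stable game, $y^*$ is unique and (1) is strict for $y\ne y^*$ [1]. A *matrix game* has linear rewards, and it is zero-sum if its matrix is antisymmetric.

**Community network.** A finite set $\mathcal H$ of communities has relative sizes $\eta_h>0$, summing to one, and a nonnegative interaction matrix $W$ with positive diagonal. Throughout, the network is undirected and connected: $W$ is symmetric and irreducible. The *degree*
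$$d_h=\sum_{k\in\mathcal H}W_{hk}\eta_k$$
is the rate at which a member of community $h$ meets other individuals. The network is *regular* if $d_h$ does not depend on $h$, and *irregular* otherwise. By rescaling time, we assume that $\sum_h\eta_hd_h=1$.

**Imitation mechanism.** An $i$-player who meets a $j$-player copies $j$ at rate $f_{ij}(y)=f(r_i(y),r_j(y))$.

**Assumption 1.** The function $f$ is smooth and positive on $I\times I$, where $I$ is an open interval containing $0$, and
$$\kappa:=\partial_2f(0,0)-\partial_1f(0,0)>0.$$

We put $\mu=f(0,0)$. **All games considered are required to take rewards in $I$.** By antisymmetry, there is a real $\lambda$ such that
$$f(t,s)-f(s,t)=\kappa(s-t)+\lambda\kappa^2(s^2-t^2)+O(|s|^3+|t|^3).\tag{2}$$

**Example 1.** The *replicator mechanism* is $f(s,t)=\mu+t$, with $\mu>0$ and $I=(-\mu,\infty)$. The *sigmoid mechanism* is $f(s,t)=(1+e^{-K(t-s)})^{-1}$, with $K>0$ and $I=\mathbb R$. Both appear in [4], satisfy Assumption 1, and have $\lambda=0$.

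### B. Network imitation dynamics

The system state $x$ collects the masses $x_{ih}\geq0$ of $i$-players in community $h$, with $\sum_ix_{ih}=\eta_h$. The population state is $y=x\mathbf 1$, and $x$ is *fully supported* if $y_i>0$ for all $i$. The dynamics of [4] is
$$\dot x_{ih}=\sum_{j\in\mathcal A}\sum_{k\in\mathcal H}W_{hk}\big(x_{jh}x_{ik}f_{ji}(y)-x_{ih}x_{jk}f_{ij}(y)\big).\tag{3}$$
It has a unique forward solution from every system state [4, Proposition 1]. If $y^*$ is a Nash equilibrium, then $x^*=y^*\eta^\top$ is a rest point, called the *balanced equilibrium*.

Put $p_{ih}=x_{ih}/\eta_h$, $p_i=(p_{ih})_{h\in\mathcal H}$, and $A_{hk}=W_{hk}\eta_k$. Then (3) reads
$$\dot p_{ih}=\sum_{j\in\mathcal A}\big(p_{jh}(Ap_i)_hf_{ji}-p_{ih}(Ap_j)_hf_{ij}\big).\tag{4}$$
The matrices $A$ and $L=\operatorname{diag}(d)-A$ are self-adjoint for $\langle v,w\rangle=\sum_h\eta_hv_hw_h$. Moreover, $L\mathbf 1=0$ and $L$ is positive definite on the orthogonal complement of $\mathbf 1$. The vector $\delta=d-\mathbf 1$ lies in this complement, and it vanishes exactly when the network is regular.

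**Example 2.** Two communities with $W_{11}=W_{22}>W_{12}$ form a regular network only if they have the same size. The undirected network simulated in [4], with $\eta=(0.7,0.3)$, is thus irregular.

## III. Imitation dynamics on regular networks

The next result uses a sum of relative entropies, a familiar device for coupled population models [14].

**Theorem 1.** *Consider a regular network, the replicator mechanism, and a stable game with Nash equilibrium $y^*$.*

*(i) If $y^*$ is fully supported, then $x^*$ is Lyapunov stable.*

*(ii) If the game is strictly stable, then $x(t)\to x^*$ for every fully supported $x(0)$.*

*Proof.* Equation (4) becomes
$$\dot p_{ih}=(\mu+r_i)(Ap_i)_h-p_{ih}\sum_j(\mu+r_j)(Ap_j)_h.$$
Let $0<c_0\le\mu+r_i\le c_1$ on $\mathcal Y$. Since $d=\mathbf 1$, we have $\dot p_i\ge(c_0A-c_1)p_i$ entrywise. As $A$ is irreducible, a fully supported trajectory has $p_{ih}(t)>0$ for all $i,h$ and $t>0$. Define
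$$V(x)=\sum_h\eta_h\sum_{i:\,y_i^*>0}y_i^*\log\frac{y_i^*}{p_{ih}}\ \ge0.$$
The symmetric matrix $C_{hk}=\eta_hW_{hk}\eta_k$ has column sums $\eta_k$, by regularity. Hence
$$\dot V=\mu+y^\top r-\sum_iy_i^*(\mu+r_i)\sum_{h,k}C_{hk}\frac{p_{ik}}{p_{ih}}.$$
By symmetry,
$$\sum_{h,k}C_{hk}\frac{p_{ik}}{p_{ih}}=1+\frac12\sum_{h,k}C_{hk}\frac{(p_{ih}-p_{ik})^2}{p_{ih}p_{ik}}.$$
Therefore $\dot V\le-E(x)$, where
$$E(x)=(y^*-y)^\top r(y)+\frac{c_0}2\sum_iy_i^*\sum_{h,k}C_{hk}(p_{ih}-p_{ik})^2 .$$
By (1), $E\ge0$. Since $V$ vanishes only at $x^*$, this proves (i).

If the game is strictly stable, then connectivity implies that the continuous function $E$ vanishes only at $x^*$. The function $t\mapsto E(x(t))$ is integrable and uniformly continuous, so it tends to zero. Compactness gives (ii). ∎

## IV. Imitation dynamics on irregular networks

Throughout this section, we fix an irregular network and a mechanism satisfying Assumption 1.

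### A. A family of resonant games

Let $\ell_1,\ell_2,\dots$ be the positive eigenvalues of $L$, and let $\delta_1,\delta_2,\dots$ be the coordinates of $\delta$ in a corresponding orthonormal eigenbasis. For real $\omega$, define
$$\Psi(\omega)=1+\mathrm i\lambda\omega+\sum_l\frac{\mathrm i\omega\,\delta_l^2}{\mathrm i\omega+\mu\ell_l},$$
$$\alpha=\mathrm i\omega\big(2\overline{\Psi(\omega)}-\Psi(2\omega)\big),\qquad
\beta=\mathrm i\omega\Psi(\omega)\alpha=\omega^2\big(\Psi(\omega)\Psi(2\omega)-2|\Psi(\omega)|^2\big).$$
For the replicator mechanism on a regular network, one would have $\beta=-\omega^2$. Irregularity moves $\beta$ off the real axis.

**Lemma 1.** *For all sufficiently small $\omega>0$, $\operatorname{Re}\beta<0$ and $\operatorname{Im}\beta\ne0$. If $\lambda=0$, then $\operatorname{Im}\beta>0$ for all $\omega>0$.*

*Proof.* We have $\operatorname{Re}\Psi\ge1$ and
$$\frac{\operatorname{Im}\Psi(\omega)}{\omega}=\lambda+\sum_l\frac{\delta_l^2\mu\ell_l}{\omega^2+\mu^2\ell_l^2}.$$
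Since $\delta\ne0$, the right-hand side is strictly decreasing in $\omega>0$. It therefore has a constant nonzero sign for small $\omega>0$, and it is always positive if $\lambda=0$. The claims on $\operatorname{Im}\beta$ follow from
$$\omega^{-2}\operatorname{Im}\beta=\operatorname{Re}\Psi(\omega)\operatorname{Im}\Psi(2\omega)+\operatorname{Im}\Psi(\omega)\operatorname{Re}\Psi(2\omega).$$
Finally, $\beta/\omega^2\to-1$ as $\omega\to0$. ∎

We now define the games. Fix $q\in\{5,7\}$, $N\ge1$, and $\omega>0$ with $\operatorname{Im}\beta\neq0$, so that $\alpha\ne0$. Let $\mathcal A=\{1,\dots,N\}\times\mathbb Z_q$ and $n=qN$. Put $z=ny-\mathbf 1$, and expand each block in Fourier modes:
$$z_{(m,j)}=\sum_{k\in\mathbb Z_q}\hat z_{mk}\,e^{2\pi\mathrm ijk/q}.$$
Assign to the nonzero modes the frequencies
$$\omega_1=\omega,\qquad\omega_2=2\omega,\qquad\omega_3=2\omega\ \ (\text{only if }q=7),\qquad\omega_{-k}=-\omega_k.$$
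On vectors with zero sum, let $M_0$ be the real linear map that multiplies $\hat z_{mk}$ by $\mathrm i\omega_k$ for $k\ne0$, and $\hat z_{m0}$ by $-\omega$.

Consider the complex coordinates
$$(a_m,b_m,c_m)=(\hat z_{m1},\ \alpha\hat z_{m2},\ \alpha\hat z_{m3}),\qquad m=1,\dots,N,\tag{5}$$
where $c_m$ is absent if $q=5$. Let $B$ be a complex matrix acting on these coordinates that does not couple the $a$'s with the $b$'s and $c$'s. Let $M_1$ be the real linear map that acts as $B$ on (5) and annihilates the modes $k=0$. For $\varepsilon\ge0$, set
$$r(y)=\kappa^{-1}(M_0+\varepsilon M_1)(ny-\mathbf 1).\tag{6}$$

This is a matrix game, and the uniform state $y^*$ is a Nash equilibrium. By Parseval's identity and the block structure of $B$, the game is *strictly stable whenever $\varepsilon>0$ and $B$ is dissipative*. Its rewards lie in $I$ if $\omega$ is small in terms of $n$, and $\varepsilon$ is then small enough.

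Let $J$ and $Q$ act on each block by
$$J(a,b,c)=(\mathrm ia,\,2\mathrm ib,\,2\mathrm ic),\qquad Q(a,b,c)=(\bar ab,\,\beta a^2,\,0).$$
The following normal form is proved in Appendix A.

**Lemma 2.** *There are smooth coordinates $(\xi,u)$ centered at $x^*$, independent of $\varepsilon$, in which the dynamics of the game (6) reads*
$$\begin{aligned}\dot\xi&=\omega J\xi+\varepsilon B\xi+Q(\xi)+O(|\xi||u|+|u|^2+\varepsilon|\xi|^2+|\xi|^3),\\ \dot u&=Su+O(\varepsilon|\xi|+\varepsilon|u|+|\xi|^2+|u|^2).\end{aligned}\tag{7}$$
*The matrix $S$ is Hurwitz and the remainders are smooth in $(\xi,u,\varepsilon)$. The vector $\xi$ depends only on $y$ and agrees with (5) to first order.*

From now on, $a_m,b_m,c_m$ denote the entries of $\xi$.

### B. An unstable zero-sum game

Let $\varphi=(1+\sqrt5)/2$ and $\zeta>0$. Consider rock–paper–scissors–lizard–Spock with stakes in the golden ratio:
$$r_j(y)=\zeta\big[\varphi\,(y_{j+1}-y_{j-1})-(y_{j+2}-y_{j-2})\big],\qquad j\in\mathbb Z_5.\tag{8}$$

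**Theorem 2.** *On an irregular network and under Assumption 1, the uniform balanced equilibrium of the zero-sum game (8) is Lyapunov unstable for all sufficiently small $\zeta>0$. For the replicator and sigmoid mechanisms, it is unstable for every $\zeta>0$ for which the rewards lie in $I$.*

*Proof.* The identities $\sin(2\pi/5)=\varphi\sin(\pi/5)$ and $\varphi^2=\varphi+1$ give
$$\varphi\sin(2\pi k/5)-\sin(4\pi k/5)=k\sin(2\pi/5),\qquad k=1,2.$$
Thus (8) is the game (6) with $q=5$, $N=1$, $\varepsilon=0$, and $\omega=\frac25\kappa\zeta\sin(2\pi/5)$. By Lemma 1, $\operatorname{Im}\beta\ne0$ in both cases of the statement.

It remains to prove an instability of a type that is classical for the 1:2 resonance [15]. System (7) has a locally invariant center manifold $u=O(|\xi|^2)$ [16, Ch. 8], on which
$$\dot a=\mathrm i\omega a+\bar ab+O(|\xi|^3),\qquad\dot b=2\mathrm i\omega b+\beta a^2+O(|\xi|^3).$$
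Consequently,
$$\frac d{dt}(\bar a^2b)=2|a|^2|b|^2+\beta|a|^4+O(|a||\xi|^4),\qquad\frac d{dt}|\xi|^2=O(|a|^2|\xi|+|\xi|^4).$$
Put $\beta_*=1+\bar\beta/|\beta|$. Since $\beta$ is not real, both $\beta_*$ and $\beta_*\beta$ have positive real part. Define
$$\Gamma(\xi)=\operatorname{Re}(\beta_*\bar a^2b)-|\xi|^{7/2}.$$
This function is positive at points arbitrarily close to the origin. Where it is positive, $|\xi|^{5/2}\le|\beta_*||a|^2$. There, $|a||\xi|^4$ and $\frac d{dt}|\xi|^{7/2}$ are both $O(|a|^2|\xi|^{5/2})$. Hence, for some constant $c_2>0$,
$$\dot\Gamma\ge|a|^2|\xi|^2\big(c_2-O(|\xi|^{1/2})\big)>0$$
on $\{\Gamma>0\}$ near the origin. Chetaev's theorem [16, Theorem 4.3] gives instability on the center manifold, and hence for (3). ∎

### C. Attracting periodic orbits in strictly stable games

With seven actions, the additional mode $c$ allows linear damping to arrest this growth at a positive amplitude. The next lemma, proved in Appendix B, makes this precise for one block.

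**Lemma 3.** *Suppose that $\operatorname{Re}\beta<0$ and $\operatorname{Im}\beta\ne0$. There exist a dissipative matrix $B_0$ on $\mathbb C^3$, not coupling $a$ with $(b,c)$, and coordinates $(\vartheta,\sigma)\in\mathbb T\times\mathbb R^5$ near a circle $\{\sigma=0\}\subset\mathbb C^3$, such that:*

*(i) the vector field $J\xi$ is $\partial/\partial\vartheta$, and $a=a^*e^{\mathrm i\vartheta}$ on the circle, with $a^*>0$;*

*(ii) the system $\dot\xi=B_0\xi+Q(\xi)$ reads $\dot\vartheta=\Omega+O(|\sigma|^2)$, $\dot\sigma=G(\sigma)$, where $\Omega$ is constant, $G(0)=0$, and $DG(0)$ is Hurwitz;*

*(iii) on the circle, the derivative of $\vartheta$ in the direction $(w,0,0)$ is $\operatorname{Im}(ge^{-\mathrm i\vartheta}w)$, for a constant $g\ne0$.*

In the rest of the section, $q=7$ and $\omega$ is so small that Lemma 3 applies and the rewards lie in $I$ for small $\varepsilon$. We replace $(\xi,u)$ by $(\varepsilon\xi,\varepsilon^{3/2}u)$ in (7) and obtain
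$$\dot\xi=\omega J\xi+\varepsilon\big(B\xi+Q(\xi)\big)+O(\varepsilon^{3/2}),\qquad\dot u=Su+O(\varepsilon^{1/2}).\tag{9}$$
The right-hand side is smooth in $(\xi,u,\sqrt\varepsilon)$, so these estimates hold in $C^1$ on compact sets. For small $\varepsilon$, any such compact set consists of fully supported states.

After linear changes of $\sigma$ and $u$, there are $\lambda_0,\sigma_0>0$ such that, for all $w$ and $u$,
$$w^\top DG(\sigma)w\le-\lambda_0|w|^2\quad\text{if }|\sigma|\le\sigma_0,\qquad\quad u^\top Su\le-\lambda_0|u|^2.\tag{10}$$

**Theorem 3.** *On an irregular network and under Assumption 1, there is a nonempty open set of strictly stable seven-action matrix games, with fully supported Nash equilibrium, for which (3) has an orbitally exponentially stable periodic orbit. The orbit consists of fully supported states, and the population state is not constant on it.*

*Proof.* Take $N=1$ and $B=B_0$. In the coordinates of Lemma 3, system (9) becomes
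$$\dot\vartheta=\omega+O(\varepsilon),\qquad\dot\sigma=\varepsilon G(\sigma)+O(\varepsilon^{3/2}),\qquad\dot u=Su+O(\varepsilon^{1/2}).$$
Use $\vartheta$ as the independent variable and put $T=2\pi/\omega$. The return map to $\{\vartheta=0\}$ is
$$(\sigma,u)\mapsto\big(\sigma+\varepsilon TG(\sigma)+O(\varepsilon^{3/2}),\ e^{TS}u+O(\varepsilon^{1/2})\big),$$
with estimates in $C^1$.

Consider the ball of radius $\sigma_0$ in the norm $\max\{|\sigma|,|u|\}$. By (10), the two components of the map have Lipschitz constants at most $1-\lambda_0T\varepsilon+O(\varepsilon^{3/2})$ and $e^{-\lambda_0T}+O(\varepsilon^{1/2})$ on it. At the origin they are $O(\varepsilon^{3/2})$ and $O(\varepsilon^{1/2})$, respectively. For small $\varepsilon$, the map is therefore a contraction of the ball into itself.

Its fixed point gives an orbitally exponentially stable periodic orbit. Since $\vartheta$ is a function of $y$ and winds around $\mathbb T$, the population state is not constant. Finally, this orbit, strict stability, and full support of the Nash equilibrium all persist under small perturbations of the reward matrix. ∎

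Combining Theorems 1–3 answers the question posed in the Introduction.

**Corollary 1.** *For the replicator mechanism on an undirected connected community network, the following are equivalent:*

*(i) the network is regular;*

*(ii) in every strictly stable game, every fully supported trajectory converges to the balanced equilibrium;*

*(iii) in every strictly stable seven-action matrix game, the population state converges along every fully supported trajectory;*

*(iv) the uniform balanced equilibrium of (8) is Lyapunov stable for some $\zeta>0$ with rewards in $I$.*

**Remark 1.** By (13) in Appendix A, the linearization at $x^*$ is block triangular, with diagonal blocks $M_0+\varepsilon M_1$ and $-\mu L$. The balanced equilibrium of each strictly stable game (6) is thus locally exponentially stable. It coexists with the nonconvergent behavior found in this section.

### D. Arbitrary dynamics in strictly stable games

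The matrix $B_0$ remains dissipative under small perturbations. We can therefore couple copies of the periodic orbit in any way we like, provided that the coupling is weak. The classical method of phase reduction [17] then gives the following result.

**Proposition 1.** *Let $U\in\mathbb C^{N\times N}$ and $\Delta>0$. There exist a strictly stable matrix game with $7N$ actions, constants $\tau>0$ and $\Omega'$, and a compact forward-invariant set $\mathcal K$ of fully supported states, with the following properties. The set $\mathcal K$ has nonempty interior and is the product of $\mathbb T^N$ and a closed ball. Its angular coordinates $\vartheta_m$ are smooth functions of $y$, and every trajectory in $\mathcal K$ satisfies*
$$\Big|\tau\dot\vartheta_m-\Omega'-\operatorname{Im}\sum_lU_{ml}e^{\mathrm i(\vartheta_l-\vartheta_m)}\Big|\le\Delta\qquad\forall\,m.$$

*Proof.* Let $B$ act as $B_0$ on each block, with the additional term $\chi(ga^*)^{-1}\sum_lU_{ml}a_l$ in the entry $a_m$. For small $\chi>0$, $B$ is dissipative. Use the coordinates of Lemma 3 in each block, and let $|\sigma|=\max_m|\sigma_m|$. For $|\sigma|\le\sigma_0$ and $|u|\le1$, system (9) gives
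$$\dot\sigma_m=\varepsilon\big[G(\sigma_m)+O(\chi)+O(\varepsilon^{1/2})\big],$$
$$\dot\vartheta_m=\omega+\varepsilon\Big[\Omega+\chi\operatorname{Im}\sum_lU_{ml}e^{\mathrm i(\vartheta_l-\vartheta_m)}+O(|\sigma|^2+\chi|\sigma|)+O(\varepsilon^{1/2})\Big].$$
Let $\mathcal K=\{|\sigma|\le R\chi,\ |u|\le1\}$. Choose first $R$ large, then $\chi$ small, then $\varepsilon$ small. By (10), the vector field points strictly inward on every face of $\mathcal K$.

Set $\tau=1/(\varepsilon\chi)$ and $\Omega'=\tau(\omega+\varepsilon\Omega)$. On $\mathcal K$, the error in the statement is $O(\chi)+O(\varepsilon^{1/2}/\chi)$, which the same order of choices makes smaller than $\Delta$. ∎

To pass from phases to an arbitrary vector field, we adapt the standard approximation argument for recurrent neural networks [18]. We use Cybenko's theorem [19]: if a continuous function $\varsigma$ has distinct finite limits at $\pm\infty$, then finite linear combinations of the functions $s\mapsto\varsigma(w^\top s+w^0)$ are uniformly dense among continuous functions on any compact subset of $\mathbb R^D$.

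**Theorem 4.** *Consider an irregular network and a mechanism satisfying Assumption 1. Let $F$ be a continuous vector field on the closed unit ball $\mathcal D\subset\mathbb R^D$, with $s^\top F(s)<0$ for $|s|=1$, and let $\Delta>0$. There exist a strictly stable matrix game, a constant $\tau>0$, and a compact forward-invariant set $\mathcal U$ of fully supported states, with nonempty interior, such that:*

*(i) $\mathcal U$ is homeomorphic to a product $\mathcal D\times\mathcal F$, and the first component is a smooth function $\Xi(y)$ of the population state;*

*(ii) along every trajectory in $\mathcal U$, the function $s(t)=\Xi(y(t))$ satisfies*
$$|\tau\dot s(t)-F(s(t))|\le\Delta\qquad\forall\,t\ge0.$$

*Proof.* We may assume that $\Delta<\min_{|s|=1}(-s^\top F(s))$. Apply Cybenko's theorem with $\varsigma=\sin\circ\arctan$. It gives finitely many vectors $v_l\in\mathbb R^D$ and affine functions $t_l(s)=w_l^\top s+w_l^0$ such that
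$$\Big|F(s)-\sum_lv_l\sin\arctan t_l(s)\Big|\le\Delta/2\qquad\text{on }\mathcal D.\tag{11}$$
Take one reference phase, indexed by $0$, one phase for each coordinate $m=1,\dots,D$, and one further phase for each term $l$ in (11). For small $\rho>0$, let the only nonzero entries of $U$ be
$$U_{ml}=\rho\,v_{lm},\qquad U_{lm}=\rho^{-2}w_{lm},\qquad U_{l0}=\rho^{-1}(1+\mathrm iw_l^0)-\rho^{-2}\sum_mw_{lm}.$$
Apply Proposition 1 with tolerance $\rho^2$. Define
$$s_m=\frac{\vartheta_m-\vartheta_0}\rho,\qquad e_l=\vartheta_l-\vartheta_0-\arctan t_l(s),$$
with angular differences taken in $(-\pi,\pi]$. Let $\mathcal U$ be the subset of $\mathcal K$ where $|s|\le1$ and $|e_l|\le\sqrt\rho$ for all $l$. Then (i) holds with $\Xi=s$.

The implied constants below do not depend on $\rho$. On $\mathcal U$,
$$\tau\dot s_m=\sum_lv_{lm}\sin\big(\arctan t_l+e_l-\rho s_m\big)+O(\rho)=\sum_lv_{lm}\sin\arctan t_l+O(\sqrt\rho).$$
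For small $\rho$, this and (11) give the inequality in (ii). In particular, $|s|$ is strictly decreasing where $|s|=1$.

Moreover,
$$U_{l0}+\sum_mU_{lm}e^{\mathrm i\rho s_m}=\rho^{-1}(1+\mathrm it_l)+O(1).$$
Since $\tau\dot s=O(1)$, it follows that
$$\tau\dot e_l=-\rho^{-1}\sqrt{1+t_l^2}\,\sin e_l+O(1).$$
Hence $|e_l|$ is strictly decreasing where $|e_l|=\sqrt\rho$. So $\mathcal U$ is forward invariant. ∎

Applying Theorem 4 to a horseshoe yields the following consequence, proved in Appendix C.

**Corollary 2.** *On an irregular network and under Assumption 1, there is a strictly stable matrix game for which (3) has positive topological entropy on a compact forward-invariant set of fully supported states.*

## V. Conclusion

Among undirected connected community networks, the replicator mechanism converges in all strictly stable games exactly on the regular ones. On any other such network, strict stability does not prevent attracting cycles or chaos, even with linear rewards. No other mechanism satisfying Assumption 1 restores global convergence there.

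The constructions are perturbative. The games are only weakly damped, the oscillations are small, and we give no useful bound on their size in terms of the irregularity. We do not know whether five and seven actions are minimal in Theorems 2 and 3. Theorem 1 concerns only the replicator mechanism. Directed networks remain open, as does pairwise proportional imitation, whose rates are neither smooth nor positive.

## Appendix

### A. Proof of Lemma 2

Write $p_{ih}=(1+z_i+v_{ih})/n$, so that $\langle\mathbf 1,v_i\rangle=0$ and $\sum_iv_i=0$. Put $\tilde r=\kappa r=(M_0+\varepsilon M_1)z$, which has zero sum. Let $O_k$ denote smooth terms of order at least $k$ in $(z,v)$.

*Expansion.* By (4) and the self-adjointness of $A$,
$$\dot y_i=\sum_j\langle p_i,Ap_j\rangle(f_{ji}-f_{ij}).$$
Define $s_i=z_i+\langle\delta,v_i\rangle$, so that $\sum_is_i=0$. Using $A\mathbf 1=\mathbf 1+\delta$ and (2), we get
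$$n^2\langle p_i,Ap_j\rangle=1+s_i+s_j+O_2,\qquad f_{ji}-f_{ij}=\tilde r_i-\tilde r_j+\lambda(\tilde r_i^2-\tilde r_j^2)+O_3.$$
Therefore
$$\dot z_i=\tilde r_i+(s_i+\lambda\tilde r_i)\tilde r_i-\frac1n\sum_j(s_j+\lambda\tilde r_j)\tilde r_j+O_3.\tag{12}$$
Writing $f_{ij}=\mu+(f_{ij}-\mu)$ in (4) gives $n\dot p_i=-\mu Lv_i+\tilde r_id+O_2$. Thus
$$\dot z_i=\tilde r_i+O_2,\qquad\dot v_i=-\mu Lv_i+\tilde r_i\delta+O_2.\tag{13}$$

*Stable variables.* Expand $v$ in Fourier modes with respect to the action. Let $u$ be a vector of real coordinates for $\hat z_{m0}$, $\hat v_{m0}$, and
$$\hat u_{mk}=\hat v_{mk}-\mathrm i\omega_k\hat z_{mk}(\mathrm i\omega_k+\mu L)^{-1}\delta,\qquad k\ne0.$$
For $\varepsilon=0$, the linear part of (13) gives
$$\dot{\hat z}_{m0}=-\omega\hat z_{m0},\qquad\dot{\hat v}_{m0}=-\mu L\hat v_{m0}-\omega\hat z_{m0}\delta,\qquad\dot{\hat u}_{mk}=-\mu L\hat u_{mk}.$$
The vectors $\hat v_{m0}$ and $\hat u_{mk}$ are orthogonal to $\mathbf 1$, so this triangular system is Hurwitz. This yields the second equation in (7).

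*Quadratic terms.* For $k\ne0$, the definition of $\Psi$ gives
$$\hat s_{mk}+\lambda\hat{\tilde r}_{mk}=\Psi(\omega_k)\hat z_{mk}+O(|u|+\varepsilon|z|),$$
while the modes $k=0$ of $s$ and $\tilde r$ are $O(|u|)$. The last sum in (12) does not depend on $i$, so it affects only the modes $k=0$. Up to the remainder in (7), the quadratic part of $\dot{\hat z}_{mk}$ for $k\ne0$ is therefore
$$\sum_{\substack{k_1+k_2\equiv k\ (\mathrm{mod}\ q)\\k_1,k_2\ne0}}\mathrm i\omega_{k_2}\Psi(\omega_{k_1})\,\hat z_{mk_1}\hat z_{mk_2}.$$

Consider a term $C\hat z_{mk_1}\hat z_{mk_2}$ with $\omega_{k_1}+\omega_{k_2}\ne\omega_k$. It is removed by subtracting
$$\frac{C\,\hat z_{mk_1}\hat z_{mk_2}}{\mathrm i(\omega_{k_1}+\omega_{k_2}-\omega_k)}$$
from $\hat z_{mk}$. This change of variables involves only $y$, and the new terms it creates fit in the remainders of (7).

The terms that remain must match both the index and the frequency. For $k=1$, these are $(k_1,k_2)=(-1,2)$ and $(2,-1)$, which add up to $\alpha\,\overline{\hat z_{m1}}\,\hat z_{m2}$. For $k=2$, only $(1,1)$ remains, giving $\mathrm i\omega\Psi(\omega)\hat z_{m1}^2$. For $k=3$ and $q=7$, the frequency condition forces $(1,1)$, which has the wrong index sum. With the scaling (5), the remaining terms are exactly $Q$. ∎

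### B. Proof of Lemma 3

For $\nu>0$ and $\gamma\ge0$, define
$$B_0(a,b,c)=\big(0,\ \beta(b-\nu c),\ -\nu\beta(b-\nu c)\big)-\gamma(a,b,c).$$
Then $\operatorname{Re}(\bar\xi^\top B_0\xi)=\operatorname{Re}\beta\,|b-\nu c|^2-\gamma|\xi|^2$, so $B_0$ is dissipative for $\gamma>0$. For $a\ne0$, write
$$a=\nu\sqrt Z\,e^{\mathrm i\theta},\qquad b=\nu^2Pe^{2\mathrm i\theta},\qquad c=\nu Ce^{2\mathrm i\theta},$$
with $Z>0$ and $P,C\in\mathbb C$. The field $B_0\xi+Q(\xi)$ commutes with the rotations generated by $J$, so its equations in these variables do not involve $\theta$.

*A stable circle.* Take first $\gamma=0$. In the time variable $\nu^2t$, we have $\theta'=\operatorname{Im}P$ and
$$\begin{aligned}Z'&=2Z\operatorname{Re}P,\\ C'&=\beta(C-P)-2\mathrm iC\operatorname{Im}P,\\ \nu^2P'&=\beta(Z+P-C)-2\mathrm i\nu^2P\operatorname{Im}P.\end{aligned}\tag{14}$$
At $\nu=0$, the last equation gives $P=C-Z$. Its Jacobian in $P$ is multiplication by $\beta$, which is Hurwitz. With $C=X+\mathrm iY$ and $\beta=\beta_1+\mathrm i\beta_2$, the reduced system is
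$$X'=\beta_1Z+2Y^2,\qquad Y'=\beta_2Z-2XY,\qquad Z'=2Z(X-Z).$$
It has the equilibrium
$$Y=\beta_2/2\neq0,\qquad X=Z=-2Y^2/\beta_1>0.$$
The Jacobian there and its characteristic polynomial are
$$\begin{pmatrix}0&4Y&\beta_1\\-2Y&-2Z&2Y\\2Z&0&-2Z\end{pmatrix},\qquad s^3+4Zs^2+(4Z^2+12Y^2)s+8Y^2Z.$$
All coefficients are positive and $4Z(4Z^2+12Y^2)>8Y^2Z$, so the Routh–Hurwitz criterion holds.

By the implicit function theorem, (14) has a nearby equilibrium for small $\nu>0$. As $\nu\to0$, three of its eigenvalues tend to the roots of this polynomial, and the other two are asymptotic to $\beta/\nu^2$ and $\bar\beta/\nu^2$. Fix $\nu$ so small that the equilibrium is linearly stable. Then fix $\gamma>0$ so small that it persists and remains linearly stable.

*The phase.* Let $\sigma$ be the deviation of $(Z,P,C)$ from this equilibrium. In the original time, $\dot\sigma=G(\sigma)$ and $\dot\theta=\Theta(\sigma)$ for smooth functions $G$ and $\Theta$. Put
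$$\Omega=\Theta(0),\qquad\vartheta=\theta-D\Theta(0)\,DG(0)^{-1}\sigma.$$
Then (i) and (ii) hold.

For (iii), let $\xi^*$ be the point $\vartheta=0$, $\sigma=0$, and let $\ell=D\vartheta(\xi^*)$, a nonzero real linear functional. Put $F_0(\xi)=B_0\xi+Q(\xi)-\Omega J\xi$. We have $F_0(\xi^*)=0$ and $D\vartheta(\xi)F_0(\xi)=O(|\sigma|^2)$. Differentiating at $\xi^*$ gives $\ell\circ DF_0(\xi^*)=0$. Now
$$DF_0(\xi^*)(w,0,0)=(\ast,\,2\beta a^*w,\,0),\qquad DF_0(\xi^*)(0,w,0)=(\ast,\,\ast,\,-\nu\beta w).$$
Suppose that $\ell$ vanished on all vectors $(w,0,0)$. By the first identity it would vanish on all $(0,w,0)$, and by the second on all $(0,0,w)$. This is a contradiction. Hence $\ell(w,0,0)=\operatorname{Im}(gw)$ with $g\ne0$, and rotation symmetry gives (iii). ∎

### C. Proof of Corollary 2

We use the standard path-crossing argument for topological horseshoes [20]. Let $\mathbb D$ be an open disk containing $\mathcal Q=[-1,1]^2$. Choose a Smale horseshoe diffeomorphism $H$ of $\mathbb D$, isotopic to the identity through an isotopy with compact support, with the following property. There are disjoint rectangles $\mathcal Q_j=I_j\times[-1,1]\subset\mathcal Q$, $j=0,1$, such that $H(\mathcal Q_j)\subset\mathbb R\times(-1,1)$ and $H$ sends the two vertical sides of $\mathcal Q_j$ into opposite components of $\{|s_1|>1\}$.

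The isotopy defines a smooth vector field on $\mathbb T\times\mathbb D$ with unit angular speed and return map $H$. Embed this solid torus well inside the unit ball of $\mathbb R^3$. Using a cutoff away from the orbit segments that start in $\{0\}\times\mathcal Q$ and make one turn, extend the field to a smooth $F$ pointing inward on the sphere. Apply Theorem 4, and let $\Sigma$ and $\Sigma_j$ be the compact subsets of $\mathcal U$ on which $\Xi$ lies in $\{0\}\times\mathcal Q$ and $\{0\}\times\mathcal Q_j$, respectively.

For small $\Delta$, Gronwall's inequality shows that every trajectory from $\Sigma$ completes one turn transversally, in a time between $\pi\tau$ and $4\pi\tau$. The resulting return map $\mathcal P$ is continuous, and $\Xi\circ\mathcal P$ is uniformly close to $H\circ\Xi$. The strict inclusions above therefore also hold for $\Xi\circ\mathcal P$.

Call a path in $\Sigma$ *crossing* if its image under $\Xi$ joins the two vertical sides of $\mathcal Q$. Such paths exist by Theorem 4(i). For each $j$, every crossing path has a subpath in $\Sigma_j$ that $\mathcal P$ maps onto a crossing path. By induction and compactness, every sequence in $\{0,1\}^{\mathbb N}$ is the itinerary of some point.

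Thus $\mathcal P$, restricted to the compact set of points whose iterates all lie in $\Sigma_0\cup\Sigma_1$, has the full shift on two symbols as a factor. The return times are bounded, so the dynamics on $\mathcal U$ has positive topological entropy. ∎
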